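\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{Tracking and Parameter Estimation in Robotics under Unmodeled Motion- and Load-Dependent Joint Torques via Jacobian Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive schemes that estimate robot parameters exactly under an unknown torque assume that this torque is independent of the motion. Friction and drive errors are not. We determine what can be learned when no model of such torques is available. The torque delivered at each joint may be an unknown function of time, of the whole history of that joint and of its current command, and it may react to the other joints after a known minimal delay. It is assumed to be increasing and bi-Lipschitz in the command, and to satisfy growth and Lipschitz bounds that allow a jump at zero velocity. For a rigid serial revolute arm with known kinematics and connected inertial coupling, which is a generic condition, we prove that the links can be identified up to one common scale factor and at most four explicitly listed base parameters. No controller can identify more. The scale is also recovered if one joint has a purely additive disturbance. The estimates converge almost surely while the robot asymptotically tracks any bounded reference with three bounded derivatives, including a set point. The scheme uses a linearly growing gain and a vanishing random probing motion. With a constant gain and constant probing amplitude, the ultimate error tends to zero as the gain increases. The main tool is an instrumental variable, built from Jacobian minors of the regressor, that eliminates an unknown nonlinear drive and leaves an equation linear in the parameters.
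\end{abstract}

\section{Introduction}

Model-based control of a robot requires the inertial parameters of its links, and in most arms they have to be inferred from the commands sent to the motors. An amplifier, a motor and a gear lie between a command and a link. Their friction has memory, depends on the load and drifts with temperature, and their gain is known only approximately. Whatever part of this is left out of the model acts as an unknown torque and biases the estimates.

Composite adaptation \cite{SL} gives tracking together with parameter convergence when the model is exact, and its modern versions need only interval excitation \cite{CP}. Under a persistent disturbance such laws generally give only a bounded error. Glushchenko and Lastochkin \cite{GL} proposed to remove the bias by combining dynamic regressor extension and mixing (DREM) \cite{DREM} with an instrumental variable \cite{GL2}, for which they took the regressor evaluated on the reference. Their convergence conditions are an excitation condition on a closed-loop signal and independence of the disturbance from the instrument. Their later work \cite{GL3} needs independence for only a part of a persistently exciting regressor and reaches an arbitrarily small error. Independence is natural for an external torque. It is not natural for friction, which follows the motion and therefore shares its frequencies.

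Two other lines of research are close. Randomized inputs give consistent estimates under arbitrary additive noise that does not depend on them \cite{GP,Gr}, and the probing may be allowed to vanish \cite{CG,OG}. Again, the noise must not respond to the probing. In robot identification, including its instrumental variable versions \cite{JVG}, the drives are usually given a parametric model. Load-dependent friction \cite{HGG} and constant drive gains \cite{GB} are then estimated with the help of payloads. Joint models can be avoided altogether by measuring the wrench at the base \cite{LIDM} or by using the base equations of a floating robot \cite{AVN}. Neither option is available to a fixed arm that knows only its joint motion and its commands.

This paper asks what such an arm can learn when no model of its drives is postulated. To see the difficulty, fix the motion of one joint and let $\eta$ describe a random motion of the others. The load on the joint is $\theta^\top\varphi(\eta)$, where $\varphi$ is known. The command needed to carry this load is
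\[
\tau=\psi\big(\theta^\top\varphi(\eta)\big),
\]
where $\psi$ is unknown and is different at each observation. If $\psi(y)=y+\mathrm{const}$, any centered function of $\eta$ is a valid instrument. If the friction depends on the load, the disturbance responds to $\eta$ as well, and such instruments are in general biased. Linear methods for single-index models \cite{Br,St} recover the direction of $\theta$ when $\varphi$ is Gaussian or has a smooth density. A robot regressor typically has no density, because it has more entries than there are variables. However, the gradients of $\tau$ and of $\theta^\top\varphi$ with respect to $\eta$ are parallel for every $\psi$. This relation is linear in $\theta$, and after integration by parts it involves only the values of $\tau$.

We develop this observation into the following results, under Properties 1--4 of Section 2.
\begin{enumerate}
\item[\textit{i})] One controller achieves asymptotic tracking and almost sure convergence, up to scale, of all parameters that couple different joints (Theorem 1). It requires no excitation from the reference and no independence of the disturbance from the motion. The scale is exact if one joint has an additive disturbance.
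\item[\textit{ii})] For every serial revolute arm in which consecutive axes do not coincide, the remaining base parameters are listed explicitly. There are at most four, however many joints the arm has. They cannot be identified by any controller, and in general neither can the scale (Theorem 2).
\end{enumerate}
\emph{Thus $n$ unknown nonlinear drives with memory cost one scale factor and at most four parameters.} To our knowledge, this limit has been neither determined nor attained before.

Several ingredients are borrowed. The growing gain and the idea of computing instruments from the commanded trajectory come from \cite{GL}, mixing by an adjugate from \cite{DREM}, and randomization against arbitrary noise from \cite{GP,Gr}. Integration by parts against an unknown link function is the idea of \cite{St}, and alignment of gradients is used in \cite{BMPZ} to learn nonlinear features from gradient data. Theorem 2 is related to the classical theory of base parameters \cite{GK,WNS}, in which the regrouping of two rotor inertias with link inertias is known, and to the design of arms with decoupled inertia \cite{YA}.

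Section 2 states the problem, Section 3 contains the design and the proofs, Section 4 works out examples, and Section 5 concludes.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean or the induced norm, and $\mathbf e_j$ is a coordinate vector. $\adj\{\cdot\}$ and $\tr\{\cdot\}$ are the adjugate and the trace. For two vectors, $u\wedge u'$ has the entries $u_lu'_{l'}-u_{l'}u'_l$, $l<l'$, so that $\|u\wedge u'\|^2=\|u\|^2\|u'\|^2-(u^\top u')^2$. For a scalar $C^1$ path $p$ we put $\|p\|_t=\max_{0\le s\le t}(|p(s)|+|\dot p(s)|)$. The function $\tanh$ acts entrywise.

\section{Problem Statement}

We study a robot with $n\ge2$ revolute joints,
\begin{equation}\label{plant}
\big(M_\theta(q)+J\big)\ddot q+C_\theta(q,\dot q)\dot q+G_\theta(q)=\tau+\tau_d .
\end{equation}
Here $\theta\in\R^{n_\theta}$ contains the unknown link parameters, $J=\mathrm{diag}\{J_i\}$ contains the unknown constant rotor inertias, $\tau$ is the command and $\tau_d$ is the disturbance. The signals $q,\dot q$ are measured, and their initial values are arbitrary and non-random. We write $x_j=(q_j,\dot q_j,\ddot q_j)$ and $x=(x_1,\dots,x_n)$.

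\textbf{Property 1.} The symmetric matrix $M_\vartheta(q)$ and the potential $U_\vartheta(q)$ are known linear functions of $\vartheta\in\R^{n_\theta}$. They are trigonometric polynomials of degree at most two in each $q_j$. The matrix $C_\vartheta$ is given by the Christoffel symbols of $M_\vartheta$, and $G_\vartheta$ is the gradient of $U_\vartheta$. Hence
\[
M_\vartheta(q)\ddot q+C_\vartheta(q,\dot q)\dot q+G_\vartheta(q)=\Phi^\top(x)\vartheta
\]
with a known regressor $\Phi$, whose columns are denoted by $\Phi_1,\dots,\Phi_n$.

\textbf{Property 2.} The matrix $H(q)=M_\theta(q)+J$ is positive definite for all $q$.

\textbf{Property 3.} The graph on $\{1,\dots,n\}$ that joins $i\ne j$ whenever $[M_\theta]_{ij}\not\equiv0$ is connected.

\textbf{Property 4.} For each joint there are two unknown maps $h_i^\pm(t,p,u)$. They depend on time, on the restriction of a $C^1$ path $p$ to $[0,t]$, and on a number $u$. The delivered torque satisfies
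\begin{equation}\label{drive}
\tau_i(t)+\tau_{d,i}(t)=h_i^\pm\big(t,q_i,\tau_i(t)\big)\quad\text{if }\pm\dot q_i(t)>0,
\end{equation}
and it lies between these two values if $\dot q_i(t)=0$. There are a known $T>0$ and unknown non-random constants $0<\kappa_1\le\kappa_2$, $L$ and $L_R$ ($R>0$) such that each $h=h_i^\pm$ meets the following conditions.
\begin{enumerate}
\item[\textbf{4.1)}] For all $t$, $p$ and $u\ne u'$,
\[
\kappa_1\le\frac{h(t,p,u)-h(t,p,u')}{u-u'}\le\kappa_2,\qquad |h(t,p,0)|\le L\big(1+|\dot p(t)|\big).
\]
\item[\textbf{4.2)}] If $\|p\|_t,\|p'\|_t,|u|\le R$, $s\le t$, and $p=p'$ up to time $t-T$, then
\begin{align*}
|h(t,p,u)-h(t,p',u)|&\le L_R\|p-p'\|_t,\\
|h(t,p,u)-h(s,p,u)|&\le L_R\Big(t-s+\max_{s\le s'\le t}|\dot p(s')-\dot p(s)|\Big).
\end{align*}
\item[\textbf{4.3)}] The map may be random and may respond to the whole closed loop with delay $T$. Precisely, let $\mathcal G_t$ be generated by the random numbers that the controller draws before time $t$, and by a random element $\omega$ of the environment that is independent of all the controller's draws. Then $h(t,\cdot,\cdot)$ is $\mathcal G_{t-T}$-measurable, jointly with $(p,u)$.
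\end{enumerate}

Joint $i$ is called \emph{calibrated} if $h_i^\pm(t,p,u)=u+h_i^\pm(t,p,0)$. Its disturbance is then additive, although it may still depend on the motion.

A solution has locally absolutely continuous $\dot q$, satisfies \eqref{plant}, \eqref{drive} almost everywhere, and is $\mathcal G_t$-measurable on $[0,t]$. As is usual with set-valued friction, existence of solutions is taken as part of the model. The results hold for every solution, so uniqueness is not needed.

A term of $\Phi_i^\top\theta$ that depends on joint $i$ alone may equally well belong to its drive. We therefore introduce the known subspace
\begin{equation}\label{N}
\N=\big\{\nu\in\R^{n_\theta}:\ \Phi_i^\top(x)\nu\text{ depends only on }x_i,\ i=1,\dots,n\big\}.
\end{equation}
Let the columns of $Q$ be an orthonormal basis of $\N^\perp$, and put $\beta=Q^\top\theta\in\R^m$. The matrix $M_\nu$ is diagonal for $\nu\in\N$, so $\beta\neq0$ by Property 3.

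Let $q_d\in C^3$ be a given reference that is bounded together with its first three derivatives, and let $e=q_d-q$. The goal is to find a control law and estimates $\hat\beta_K$, $K=1,2,\dots$, such that almost surely
\begin{equation}\label{goal}
\lim_{t\to\infty}\big(\|e(t)\|+\|\dot e(t)\|\big)=0,\qquad \lim_{K\to\infty}\|\hat\beta_K-\rho_K\beta\|=0
\end{equation}
for some scalars $\rho_K\in[\kappa_2^{-1},\kappa_1^{-1}]$. If some joint is known to be calibrated, we require $\rho_K=1$.

\textbf{Remark 1.} The main case is a serial arm on a fixed base, with known kinematics and uniform gravity, in which consecutive axes do not coincide. The vector $\theta\in\R^{10n}$ lists the masses, first moments and inertia tensors of the links. We call this a \emph{standard arm}. It has Property 1, since the position of every material point has degree at most one in each angle. Moreover, $[M_\theta]_{i,i+1}\not\equiv0$ for a suitable inertia tensor of link $i+1$. So Property 3 holds for all $\theta$ outside a finite union of proper subspaces.

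\textbf{Remark 2.} Property 4 admits $h^\pm=b(t)u\mp(b_0+b_1|u|)$ with a bounded Lipschitz $b$ and $0\le b_1<\inf b$. This is a drifting gain with load-dependent Coulomb friction. One may add viscous, Dahl or LuGre friction \cite{LuGre}, cogging, and any bounded Lipschitz external torque. That torque may be chosen by an adversary who observes the whole robot with delay $T$. No stationarity, symmetry or fading memory is assumed. If the drives do not react to the other joints at all, $T$ is only the length of the probing windows below.

\section{Main Result}

Section 3.1 gives a control law that makes the robot follow a randomly perturbed reference, including its acceleration. Section 3.2 constructs the instruments and the estimator. Section 3.3 proves convergence, and Section 3.4 shows that the goal \eqref{goal} cannot be strengthened.

\subsection{Control Law Design}

Divide time into windows $[(k-1)T,kT)$ with centers $t_k=(k-\frac12)T$, $k\ge1$. At the start of window $k$ the controller draws $\xi_k=(\xi_{k,1},\dots,\xi_{k,n})$, $\xi_{k,j}\in\R^3$, uniformly from $[-1,1]^{3n}$ and independently of the past. Put $\mathcal F_k=\mathcal G_{(k-1)T}=\sigma(\omega,\xi_1,\dots,\xi_{k-1})$.

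Fix a nonincreasing sequence $a_k\in(0,1]$ and a smooth function $\chi$ that is supported in $(-T/2,T/2)$ and equals one near zero. On window $k$ define
\begin{equation}\label{probe}
q_j^*(t)=q_{d,j}(t)+a_k\,\chi(s)\begin{bmatrix}1&s&s^2/2\end{bmatrix}\xi_{k,j},\qquad s=t-t_k .
\end{equation}
The signal $q^*$ and its first three derivatives have non-random bounds. If $x^*$ and $x_d$ are formed from $q^*$ and $q_d$ as $x$ is from $q$, then
\[
x^*(t_k)=x_d(t_k)+a_k\xi_k .
\]
With $\tilde e=q^*-q$, $v=\dot q^*+\tanh\tilde e$ and $r=v-\dot q$, the control law is
\begin{equation}\label{law}
\tau=\mu(t)\,r+\tau_f,\qquad \mu(t)=\mu_0t+\mu_1 .
\end{equation}
The feedforward $\tau_f(t)$ is any $\mathcal G_t$-measurable signal whose size and Lipschitz constant have fixed non-random bounds. It may be zero, or a saturated and filtered torque computed from the current estimate.

We treat two cases together: a \emph{growing gain} with arbitrary $\mu_0,\mu_1>0$, and a \emph{constant gain} with $\mu_0=0$ and $\mu_1$ sufficiently large. The positive constants $c,c_1,c_2,\dots$ and those hidden in $O(\cdot)$ are non-random and do not depend on $(a_k)$. For a constant gain they do not depend on $\mu_1$ either, although the meaning of ``large $t$'' may.

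Friction jumps when a velocity changes sign, so such instants need separate treatment. We call $t$ \emph{regular} if
\[
\min_j|\dot q_j^*(t)|\ge\lambda(t):=\frac{\ln^2\mu(t)}{\mu(t)} .
\]

\textbf{Proposition 1.} \emph{Under Properties 1, 2 and 4, the closed loop has no finite escape time, and $q,\dot q=O(1)$ on $[0,\infty)$. After a non-random time:}
\begin{enumerate}
\item[\textit{i})] \emph{$\tau=O(1)$ and $\|\tilde e\|+\|\dot{\tilde e}\|=O(1/\mu)$;}
\item[\textit{ii})] \emph{near every regular $t$, the motion is $C^2$ and each $\dot q_j$ has the sign of $\dot q_j^*(t)$. Moreover, $\ddot{\tilde e}(t)=O(1/\mu(t))$.}
\end{enumerate}

\emph{Proof.} We use an elementary bound twice. Since $\mu$ is affine and positive, $\int_s^t\mu\ge\frac12(t-s)\mu(t)$. Hence, if $y\ge0$ and $\dot y\le-2c_1\mu y+c_2$ almost everywhere on $[s,t]$, then
\begin{equation}\label{comp}
y(t)\le y(s)\exp\{-c_1\mu(t)(t-s)\}+\frac{c_2}{c_1\mu(t)} .
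\end{equation}

\textit{i}) Write $\bar\tau=\tau+\tau_d$. By 4.1, $\bar\tau=\Lambda\tau+O(1+\|\dot q\|)$, where $\Lambda$ is diagonal with entries in $[\kappa_1,\kappa_2]$. Equation \eqref{plant} gives
\begin{equation}\label{req}
H\dot r=H\dot v+C_\theta\dot q+G_\theta-\bar\tau .
\end{equation}
The signal $v$ is bounded, whereas $\dot q=v-r$, $\dot v$ and $C_\theta$ are $O(1+\|r\|)$. By periodicity, $H$, $H^{-1}$ and $G_\theta$ are bounded. Since $\dot H-2C_\theta$ is skew-symmetric, $V=r^\top Hr$ satisfies
\[
\dot V=2r^\top(H\dot v+C_\theta v+G_\theta-\bar\tau)\le-2\kappa_1\mu\|r\|^2+c_3\|r\|(1+\|r\|).
\]
This excludes finite escape. Once $\kappa_1\mu\ge c_3$, which for a constant gain holds from the start, \eqref{comp} applies to $y=\sqrt V$. Thus $\|r\|$ is bounded by an exponentially decaying term plus $O(1/\mu)$.

From $\dot{\tilde e}=r-\tanh\tilde e$ we get $\frac{d}{dt}|\tilde e_j|\le-\tanh|\tilde e_j|+\|r\|$. When $|\tilde e_j|\ge1$ and $\mu$ is large, the right side is at most the exponentially decaying term. So $\tilde e=O(1)$, and hence $q,\dot q=O(1)$. On this bounded range $\tanh|\tilde e_j|\ge c|\tilde e_j|$. Therefore $r$, $\tilde e$ and $\dot{\tilde e}$ are $O(1/\mu)$ for large $t$. Then $\tau=O(1)$, and \eqref{plant} gives $\ddot q,\dot r=O(1)$.

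\textit{ii}) Let $c_4$ bound $\|\ddot q^*\|$, and put $\delta=\lambda(t)/(2c_4)$. On $[t-\delta,t+\delta]$ we have $|\dot q_j^*|\ge\lambda(t)/2>\|\dot{\tilde e}\|$, provided $\mu$ is large. So each $\dot q_j$ keeps the sign of $\dot q_j^*(t)$, and one branch of \eqref{drive} is active on the whole interval.

By 4.1, 4.2 and the bound on $\ddot q$, the signal $\bar\tau$ is Lipschitz on this interval. Hence so is $\ddot q$, and \eqref{plant} holds there everywhere. Split an increment of $\bar\tau_i$ into the part caused by the command and the part caused by time. This gives, almost everywhere,
\[
\dot{\bar\tau}=\Lambda'\dot\tau+O(1)=\mu\Lambda'\dot r+O(1),
\]
where $\Lambda'$ is again diagonal with entries in $[\kappa_1,\kappa_2]$. The other terms on the right side of \eqref{req} have derivatives $O(1)$. So $W=\dot r^\top H\dot r$ satisfies
\[
\dot W=2\dot r^\top\tfrac{d}{dt}(H\dot r)-\dot r^\top\dot H\dot r\le-2\kappa_1\mu\|\dot r\|^2+c_5\|\dot r\| .
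\]
Now \eqref{comp}, with $y=\sqrt W$ and $s=t-\delta$, yields
\[
\dot r(t)=O\big(\exp\{-c\ln^2\mu(t)\}+1/\mu(t)\big)=O(1/\mu(t)).
\]
Finally, $\ddot{\tilde e}=\dot r+O(\|\dot{\tilde e}\|)$. \hfill$\square$

\subsection{Jacobian Instrumental Variables}

Fix a window $k$ and a joint $i$. Let $\eta=(\xi_{k,j})_{j\ne i}\in[-1,1]^{3n-3}$ collect the draws of the \emph{other} joints. Put
\[
\varphi=Q^\top\Phi_i\big(x_d(t_k)+a_k\xi_k\big)\in\R^m,\qquad w=\prod_{l=1}^{3n-3}(1-\eta_l^2).
\]
The operators $\nabla$ and $\dv$ act on $\eta$ only. For $1\le l<l'\le m$ introduce the skew-symmetric matrices
\[
A_{ll'}=w\big(\nabla\varphi_l\nabla\varphi_{l'}^\top-\nabla\varphi_{l'}\nabla\varphi_l^\top\big),
\]
whose entries are weighted Jacobian minors of $\varphi$. The main instrument is the matrix $Z_{ik}$ with rows indexed by the pairs $(l,l')$, with $m$ columns, and with entries
\begin{equation}\label{Z}
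[Z_{ik}]_{(l,l'),\,l''}=-\dv\big(A_{ll'}\nabla\varphi_{l''}\big).
\end{equation}
It determines the line spanned by $\beta$. To fix the sign and the scale, choose a joint $j_0$, calibrated if one is known. For $i=j_0$ define $\zeta_k\in\R^m$ and $S_k\in\R^{m\times m}$ by
\begin{equation}\label{zeta}
[\zeta_k]_l=-\dv(w\nabla\varphi_l),\qquad [S_k]_{ll'}=w\,\nabla\varphi_l^\top\nabla\varphi_{l'} .
\end{equation}
All these quantities are $O(1)$ and are explicit functions of the reference and the draws.

The extension step is averaging:
\begin{equation}\label{avg}
\Psi_K=\frac1K\sum_{k=1}^K\sum_{i=1}^nZ_{ik}\tau_i(t_k),\qquad
Y_K=\frac1K\sum_{k=1}^K\zeta_k\tau_{j_0}(t_k),\qquad
P_K=\frac1K\sum_{k=1}^KS_k .
\end{equation}
The mixing step gives the estimate
\begin{equation}\label{est}
\hat\beta_K=\frac{\adj\{\Psi_K^\top\Psi_K\}\,Y_K}{\Delta_K},\qquad \Delta_K=\tr\big\{\adj\{\Psi_K^\top\Psi_K\}P_K\big\},
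\end{equation}
with $\hat\beta_K=0$ if $\Delta_K=0$. The estimator reads one sample of the command per window. It uses no acceleration measurement and does not estimate the drives.

The first lemma shows that the instrument eliminates the drive.

\textbf{Lemma 1.} \emph{Fix $\xi_{k,i}$ and let $\E_\eta$ denote the average over $\eta$. Let $F=\beta^\top\varphi$, and let all difference quotients of $\psi:\R\to\R$ lie in $[\kappa_2^{-1},\kappa_1^{-1}]$. Then there is a function $\kappa(\eta)$ with values in this interval such that, for every $\alpha\in\R^m$,}
\begin{align}
\E_\eta[\psi(F)Z_{ik}]\,\beta&=0,\label{id1}\\
(\beta\wedge\alpha)^\top\E_\eta[\psi(F)Z_{ik}]\,\alpha&=\E_\eta\big[\kappa w\,\|\nabla F\wedge\nabla(\alpha^\top\varphi)\|^2\big],\label{id2}\\
\beta^\top\E_\eta[\psi(F)\zeta_k]&=\E_\eta\big[\kappa\,\beta^\top S_k\beta\big]\qquad(i=j_0).\label{id3}
\end{align}
\emph{If $\psi$ is a translation, one can take $\kappa=1$.}

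\emph{Proof.} The function $\psi(F)$ is Lipschitz in $\eta$, so it is differentiable almost everywhere. Each of its increments equals the increment of $F$ times a number in $[\kappa_2^{-1},\kappa_1^{-1}]$. At a point of differentiability its derivative therefore vanishes in all directions orthogonal to $\nabla F$. It follows that $\nabla[\psi(F)]=\kappa\nabla F$ with $\kappa$ in the same interval.

The weight $w$ vanishes on the boundary of the cube. Integration by parts shows that entry $(l,l')$ of $\E_\eta[\psi(F)Z_{ik}]\alpha$ equals
\[
\E_\eta\big[\kappa\,\nabla F^\top A_{ll'}\nabla(\alpha^\top\varphi)\big].
\]
For $\alpha=\beta$ it is zero by skew-symmetry, which is \eqref{id1}. Next,
\[
\sum_{l<l'}(\beta_l\alpha_{l'}-\beta_{l'}\alpha_l)A_{ll'}=w\big(\nabla F\,\nabla(\alpha^\top\varphi)^\top-\nabla(\alpha^\top\varphi)\,\nabla F^\top\big),
\]
and this gives \eqref{id2}. Finally, the left side of \eqref{id3} equals $\E_\eta[\kappa w\|\nabla F\|^2]$, again by integration by parts. \hfill$\square$

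By \eqref{id2}, the instrument detects every $\alpha$ whose gradient is not parallel to the true one. One might expect an undetectable scale factor for each drive. The symmetry of the inertia matrix leaves only one.

\textbf{Lemma 2.} \emph{Let Properties 1 and 3 hold, and let $\alpha\in\R^m$. Suppose that, for all $i$ and $x$, the gradients of $\Phi_i^\top Q\alpha$ and $\Phi_i^\top Q\beta$ with respect to $(x_j)_{j\ne i}$ are linearly dependent. Then $\alpha$ is a multiple of $\beta$.}

\emph{Proof.} Put $\vartheta=Q\alpha$, and let $\partial_{-i}$ denote the gradient in the statement. Since $\theta-Q\beta\in\N$, we may replace $Q\beta$ by $\theta$. Choose an open box $B$ of configurations on which $[M_\theta]_{ij}$ has no zeros, for every edge $\{i,j\}$ of the graph. Each joint $i$ has a neighbor $j$, and $\partial(\Phi_i^\top\theta)/\partial\ddot q_j=[M_\theta]_{ij}$. Hence, for $q\in B$ and every neighbor $j$,
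\begin{equation}\label{prop}
\partial_{-i}(\Phi_i^\top\vartheta)=\gamma_i\,\partial_{-i}(\Phi_i^\top\theta),\qquad \gamma_i=\frac{[M_\vartheta(q)]_{ij}}{[M_\theta(q)]_{ij}} .
\end{equation}
For $l\ne i$, take the $q_l$-component of the first equality and differentiate it with respect to $\ddot q_j$. The result is $\partial_{q_l}[M_\vartheta]_{ij}=\gamma_i\,\partial_{q_l}[M_\theta]_{ij}$. Together with the second equality, this gives $\partial_{q_l}\gamma_i=0$. So $\gamma_i$ depends only on $q_i$.

Both inertia matrices are symmetric, so $\gamma_i(q_i)=\gamma_j(q_j)$ on $B$ for every edge. The graph is connected, and therefore all $\gamma_i$ equal one constant $\gamma$. By \eqref{prop} and analyticity, $\partial_{-i}\big(\Phi_i^\top(\vartheta-\gamma\theta)\big)\equiv0$ for all $i$. Thus $\vartheta-\gamma\theta\in\N$, that is, $\alpha=\gamma\beta$. \hfill$\square$

The next proposition takes the place of an excitation assumption.

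\textbf{Proposition 2.} \emph{Let Properties 1 and 3 hold, and put $D=16n+12$. For all $k$ and all $\alpha\perp\beta$,}
\begin{equation}\label{exc}
\sum_{i=1}^n\E\big[w\,\|\nabla(\beta^\top\varphi)\wedge\nabla(\alpha^\top\varphi)\|^2\big]\ge c\,a_k^D\|\alpha\|^2,\qquad \E[\beta^\top S_k\beta]\ge c\,a_k^D .
\end{equation}

\emph{Proof.} Let $\mathcal V$ consist of the functions of $x$ that are trigonometric polynomials of degree at most four in each angle, and polynomials of total degree at most four in the other variables. This space is finite-dimensional and invariant under translations. Give it any norm. A trigonometric polynomial of degree at most four in one variable is determined by its derivatives of orders $0,\dots,8$ at zero. By taking tensor products, each $f\in\mathcal V$ is determined by its Taylor polynomial $f_d$ of order $d=8n+4$ at zero.

Let $\xi$ be uniform on $[-1,1]^{3n}$ and let $a\in(0,1]$. Equivalence of norms on the polynomials of degree at most $d$ gives $(\E[wf_d(a\xi)^2])^{1/2}\ge c\,a^d\|f\|$. The Taylor remainder is $O(a^{d+1}\|f\|)$. Hence
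\begin{equation}\label{remez}
\E\big[w\,f(x+a\xi)^2\big]\ge c\,a^{2d}\|f\|^2
\end{equation}
for $x=0$ and all $a$ below some $a_0>0$. For $a\in[a_0,1]$ the same bound follows by compactness, because a nonzero analytic function cannot vanish on a cube. Translations by $x$ in a bounded set act on $\mathcal V$ with uniformly bounded inverses. So \eqref{remez} holds uniformly for $x=x_d(t_k)$.

The $2\times2$ minors of the pairs of gradients in Lemma 2 belong to $\mathcal V$ and depend linearly on $\alpha$. By that lemma, the map from $\alpha\in\beta^\perp$ to the list of all these minors is injective. So the sum of their squared norms is at least $c\|\alpha\|^2$. Passing from derivatives in $x$ to derivatives in $\eta$ multiplies each minor by $a_k^2$. Now \eqref{remez} gives the first inequality, with $D=2d+4$. The second follows from \eqref{remez} with $f=[M_\theta]_{j_0j}$ for a neighbor $j$ of $j_0$. \hfill$\square$

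\subsection{Convergence Analysis}

Lemma 1 requires the state of drive $i$ to be independent of the current draws of the other joints. In the closed loop this is not exactly true, since those draws reach joint $i$ through its tracking error. We therefore compare the actual command with an ideal one, which is restarted from the actual history in each window. The accuracy of the comparison is measured by
\begin{equation}\label{eps}
\varepsilon_K=\sqrt{\frac{\ln K}{K}}+\frac1{Ka_K}\sum_{k=1}^K\lambda(t_k).
\end{equation}

\textbf{Proposition 3.} \emph{Under Properties 1--4 there are $\bar\Psi_K,\bar Y_K,\bar P_K=O(1)$ such that, almost surely for all large $K$,}
\begin{equation}\label{pert}
\|\Psi_K-\bar\Psi_K\|+\|Y_K-\bar Y_K\|+\|P_K-\bar P_K\|=O(\varepsilon_K)
\end{equation}
\emph{and}
\begin{equation}\label{ideal}
\begin{gathered}
\bar\Psi_K\beta=0,\qquad \|\bar\Psi_K\alpha\|\ge c\,a_K^D\|\alpha\|\quad(\alpha\perp\beta),\\
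\beta^\top\bar P_K\beta\ge c\,a_K^D,\qquad \beta^\top\bar Y_K=\rho_K\,\beta^\top\bar P_K\beta .
\end{gathered}
\end{equation}
\emph{Here $\rho_K\in[\kappa_2^{-1},\kappa_1^{-1}]$, and $\rho_K=1$ if joint $j_0$ is calibrated.}

\emph{Proof.} Choose a non-random $k_0$ such that the conclusions of Proposition 1 hold and $\ln\mu\ge1$ on all windows $k\ge k_0$.

\textbf{1.} \emph{The ideal command.} For $k\ge k_0$ put $s_k=(k-1)T$ and define the $C^1$ path
\[
p_{ik}(t)=\begin{cases}q_i(t),&t\le s_k,\\ q_i^*(t)-\tilde e_i(s_k)-(t-s_k)\dot{\tilde e}_i(s_k),&s_k<t\le t_k.\end{cases}
\]
It is determined by $\mathcal F_k$ and $\xi_{k,i}$. By Proposition 1, $\|p_{ik}-q_i\|_{t_k}=O(1/\mu(t_k))$. Select the branch $h_i^+$ if $\dot q_i^*(t_k)\ge0$, and $h_i^-$ otherwise. This choice depends only on $\xi_{k,i}$. By 4.1, the equation
\begin{equation}\label{taustar}
h_i^\pm(t_k,p_{ik},\tau_{ik}^*)=\Phi_i^\top\big(x^*(t_k)\big)\theta+J_i\ddot q_i^*(t_k)
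\end{equation}
has a unique solution $\tau_{ik}^*$, and $\tau_{ik}^*=O(1)$.

Since $\theta-Q\beta\in\N$, the right side of \eqref{taustar} is $\beta^\top\varphi$ plus a function of $\xi_{k,i}$ alone. By 4.3, the maps $h_i^\pm(t_k,\cdot,\cdot)$ are $\mathcal F_k$-measurable. So, conditionally on $\mathcal F_k$ and $\xi_{k,i}$, the vector $\eta$ is uniform and
\[
\tau_{ik}^*=\psi(\beta^\top\varphi)
\]
for a fixed function $\psi$ as in Lemma 1. For a calibrated joint, $\psi$ is a translation.

\textbf{2.} \emph{The ideal averages.} Define
\begin{gather*}
\bar\Psi_K=\frac1K\sum_{k=k_0}^K\sum_{i=1}^n\E[Z_{ik}\tau_{ik}^*\mid\mathcal F_k],\\
\bar Y_K=\frac1K\sum_{k=k_0}^K\E[\zeta_k\tau_{j_0k}^*\mid\mathcal F_k],\qquad
\bar P_K=\frac1K\sum_{k=k_0}^K\E S_k .
\end{gather*}
Apply Lemma 1 conditionally, and then average over $\xi_{k,i}$. Identity \eqref{id1} gives $\bar\Psi_K\beta=0$. For $K\ge2k_0$ and $\alpha\perp\beta$, identity \eqref{id2}, Proposition 2 and $a_k\ge a_K$ give
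\[
\|\beta\|\,\|\alpha\|\,\|\bar\Psi_K\alpha\|\ge(\beta\wedge\alpha)^\top\bar\Psi_K\alpha\ge c\,a_K^D\|\alpha\|^2 .
\]
The second line of \eqref{ideal} follows in the same way from \eqref{exc} and \eqref{id3}.

\textbf{3.} \emph{Comparison with the actual command.} If $t_k$ is regular, Proposition 1 shows that the selected branch is the active one and that $x(t_k)-x^*(t_k)=O(1/\mu(t_k))$. In this case
\[
h_i^\pm\big(t_k,q_i,\tau_i(t_k)\big)=\Phi_i^\top\big(x(t_k)\big)\theta+J_i\ddot q_i(t_k).
\]
By 4.2, replacing $q_i$ with $p_{ik}$ on the left changes it by $O(1/\mu(t_k))$. We subtract \eqref{taustar} and use the lower slope bound $\kappa_1$. If $t_k$ is not regular, we use only that both commands are $O(1)$. Altogether,
\begin{equation}\label{diff}
|\tau_i(t_k)-\tau_{ik}^*|=O\big(1/\mu(t_k)+\iota_k\big),
\end{equation}
where $\iota_k$ is the indicator that $t_k$ is not regular. Each $\dot q_j^*(t_k)$ is uniform on an interval of length $2a_k$, independently of $\mathcal F_k$. Hence $\E[\iota_k\mid\mathcal F_k]\le n\lambda(t_k)/a_k$.

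\textbf{4.} \emph{Fluctuations.} The Azuma--Hoeffding inequality \cite{Az} states that a sum of at most $K$ martingale differences, each bounded by $b$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2Kb^2)\}$. For $y=2b\sqrt{K\ln K}$ this bound equals $2K^{-2}$ and is summable. By the Borel--Cantelli lemma, the sum is almost surely at most $2b\sqrt{K\ln K}$ for all large $K$.

Apply this to $\iota_k$ and to the entries of $Z_{ik}\tau_{ik}^*$, $\zeta_k\tau_{j_0k}^*$ and $S_k$, each centered by its conditional mean given $\mathcal F_k$. The windows $k<k_0$ contribute $o(\varepsilon_K)$ to \eqref{avg}. Together with \eqref{diff}, this proves \eqref{pert}. \hfill$\square$

\textbf{Theorem 1.} \emph{Let the robot \eqref{plant} have Properties 1--4, and apply the control law \eqref{probe}, \eqref{law} with the estimator \eqref{est}. In each case below, $q$, $\dot q$ and $\tau$ are bounded. There are scalars $\rho_K\in[\kappa_2^{-1},\kappa_1^{-1}]$, equal to one if joint $j_0$ is calibrated, for which the following holds almost surely.}
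\begin{enumerate}
\item[\textbf{1.}] \emph{If the gain is growing and $a_k=1/\ln(k+2)$, then the goal \eqref{goal} is achieved, with}
\[
\|e(t)\|+\|\dot e(t)\|=O(1/\ln t),\qquad \|\hat\beta_K-\rho_K\beta\|=O\big(K^{-1/2}(\ln K)^{2D+1/2}\big).
\]
\item[\textbf{2.}] \emph{If the gain is growing and $a_k\equiv a$, then the tracking error is ultimately $O(a)$, and}
\[
\|\hat\beta_K-\rho_K\beta\|=O\big(a^{-2D}\sqrt{\ln K/K}\big).
\]
\item[\textbf{3.}] \emph{If $a_k\equiv a$ and the gain is constant and sufficiently large for this $a$, then the tracking error is ultimately $O(a+1/\mu_1)$, and}
\[
\limsup_{K\to\infty}\|\hat\beta_K-\rho_K\beta\|=O\big(a^{-2D-1}\mu_1^{-1}\ln^2\mu_1\big).
\]
\end{enumerate}

\emph{Proof.} Boundedness follows from Proposition 1. Together with \eqref{probe}, that proposition also gives $\|e\|+\|\dot e\|=O(a_k+1/\mu)$ on window $k$, for large $k$. This proves the tracking statements.

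For the estimates we show that, almost surely for all large $K$,
\begin{equation}\label{master}
\|\hat\beta_K-\rho_K\beta\|=O\big(a_K^{-2D}\varepsilon_K\big),
\end{equation}
provided $a_K^{-2D}\varepsilon_K$ is below a sufficiently small constant. We omit the index $K$. Put $\bar\beta=\beta/\|\beta\|$, and let $\epsilon=O(\varepsilon_K)$ bound the left side of \eqref{pert}. By \eqref{ideal} there is $b=c\,a_K^D\le1$ such that $\|\bar\Psi\alpha\|\ge b\|\alpha\|$ on $\beta^\perp$ and $\bar\beta^\top\bar P\bar\beta\ge b$. The proviso makes $\epsilon/b^2$ small.

Let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $\Psi^\top\Psi$, where $\sigma_l\ge0$, and let $u_1,\dots,u_m$ be orthonormal eigenvectors. The minimax principle gives
\[
\sigma_m\le\|\Psi\bar\beta\|\le\epsilon,\qquad \sigma_l\ge b-\epsilon\ge b/2\quad(l<m).
\]
Also $\|\bar\Psi u_m\|\le2\epsilon$, so the component of $u_m$ orthogonal to $\beta$ has norm at most $2\epsilon/b$. Therefore
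\[
\Pi:=\frac{\adj\{\Psi^\top\Psi\}}{\prod_{l<m}\sigma_l^2}=u_mu_m^\top+\sum_{l<m}\frac{\sigma_m^2}{\sigma_l^2}\,u_lu_l^\top=\bar\beta\bar\beta^\top+O(\epsilon/b).
\]
Using \eqref{pert} and \eqref{ideal} once more, we obtain
\[
\Pi Y=\rho\,(\bar\beta^\top\bar P\bar\beta)\,\beta+O(\epsilon/b),\qquad \tr\{\Pi P\}=\bar\beta^\top\bar P\bar\beta+O(\epsilon/b).
\]
Hence $\Delta>0$ and $\hat\beta=\Pi Y/\tr\{\Pi P\}=\rho\beta+O(\epsilon/b^2)$. This is \eqref{master}.

For a growing gain, $\sum_{k\le K}\lambda(t_k)=O(\ln^3K)$. So $\varepsilon_K=O(\sqrt{\ln K/K})$ for large $K$ in cases 1 and 2. In case 3, $\varepsilon_K\to a^{-1}\mu_1^{-1}\ln^2\mu_1$. In all three cases the proviso holds for large $K$, and \eqref{master} gives the stated bounds. \hfill$\square$

\textbf{Remark 3.} Randomization cannot simply be omitted. Suppose that a deterministic controller and a deterministic plant produce a bounded Lipschitz signal $x(t)$. Take any $\theta'$ with Properties 2 and 3, and add the time function $\Phi_i^\top(x(t))(\theta'-\theta)$ to $h_i^\pm$. The new plant has the parameter $\theta'$, has Property 4, and admits the same $q$ and $\tau$. Thus a deterministic motion with bounded jerk cannot distinguish $\theta$ from $\theta'$, however exciting it is.

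\subsection{Limits of Identification}

It remains to find what the passage from $\theta$ to the direction of $\beta$ discards. Let $\N_0=\{\nu:\Phi^\top\nu\equiv0\}\subset\N$. The \emph{base parameters} are the coordinates of $\theta$ modulo $\N_0$. They are all that could be learned even with perfect sensors of the torques on the links.

For a standard arm, let $j_p$ be the first joint whose axis is not parallel to axis 1. Let $j_v$ be the first joint whose axis is not vertical. These indices do not depend on $q$. If one of them does not exist, its item below is omitted. In the absence of gravity, $j_v$ is regarded as nonexistent.

\textbf{Theorem 2.} \emph{Consider a standard arm.}
\begin{enumerate}
\item[\textbf{1.}] \emph{The space $\{\Phi^\top\nu:\nu\in\N\}$ is spanned by the following torques:}
\begin{enumerate}
\item[\textit{a})] \emph{$\ddot q_1\mathbf e_1$;}
\item[\textit{b})] \emph{$\ddot q_{j_p}\mathbf e_{j_p}$, if axis $j_p$ is perpendicular to axis 1;}
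\item[\textit{c})] \emph{$\cos(q_{j_v})\mathbf e_{j_v}$ and $\sin(q_{j_v})\mathbf e_{j_v}$, if either $j_v=1$, or $j_v=2$ and axes 1 and 2 intersect.}
\end{enumerate}
\emph{In particular, $\dim(\N/\N_0)\le4$.}
\item[\textbf{2.}] \emph{Let a plant with parameter $\theta$ have Properties 1--4. There is a plant with parameter $\theta'$, with these properties and with the same solutions under every controller, if and only if}
\[
\theta'=\rho\theta+\nu\quad\text{for some }\rho>0,\ \nu\in\N .
\]
\emph{For $\rho=1$, that plant can be chosen with the same calibrated joints.}
\end{enumerate}

\emph{Proof.}

\textbf{1.} Let $\nu\in\N$, and write $M,G$ for $M_\nu,G_\nu$. By \eqref{N}, $M$ is diagonal, and $M_{jj}$ and $G_j$ depend only on $q_j$. But $M_{jj}$ is the moment of inertia of links $j,\dots,n$ about axis $j$, which does not depend on $q_j$. So $M$ is constant and $C_\nu=0$.

Fix $j$ and freeze $q_{j+1},\dots,q_n$. Links $j,\dots,n$ then form one rigid body, whose parameters may have either sign. Let $\mathbf s$ and $\mathbf I$ be its first moment and inertia tensor about a point $\mathbf o$ of axis $j$. Let axis $i$ have the unit direction $\mathbf z_i$ and pass through $\mathbf o_i$. Put $\mathbf v_i=\mathbf z_i\times(\mathbf o-\mathbf o_i)$, and let $\mathbf g$ be the gravity vector. The kinetic and potential energies of a rigid body give, for $i<j$,
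\begin{equation}\label{rigid}
\begin{aligned}
M_{ij}&=\mathbf z_i^\top\mathbf I\,\mathbf z_j+\mathbf v_i^\top(\mathbf z_j\times\mathbf s),\\
M_{ii}&=\mathbf z_i^\top\mathbf I\,\mathbf z_i+2\mathbf v_i^\top(\mathbf z_i\times\mathbf s)+\text{terms independent of }q_j,
\end{aligned}
\end{equation}
and also $G_j=-\mathbf g^\top(\mathbf z_j\times\mathbf s)$.

When $q_j$ varies, $\mathbf s$ and $\mathbf I$ rotate about $\mathbf z_j$, while $\mathbf z_i$ and $\mathbf v_i$ stay fixed. Write $\mathbf I\,\mathbf z_j=M_{jj}\mathbf z_j+\mathbf b$, and let $\mathbf s_\perp$ be the part of $\mathbf s$ orthogonal to $\mathbf z_j$. The vectors $\mathbf b$ and $\mathbf s_\perp$ are pure first harmonics in $q_j$. The first harmonic of $\mathbf I$ is $\mathbf z_j\mathbf b^\top+\mathbf b\,\mathbf z_j^\top$.

\emph{Inertia terms.} Averaging $M_{ij}=0$ over $q_j$ gives $M_{jj}\,\mathbf z_i^\top\mathbf z_j=0$. Suppose that $j>1$ and $M_{jj}\ne0$. Then $\mathbf z_j$ is orthogonal to all earlier axes in every configuration. As $q_{j-1}$ varies, those axes stay fixed, and $\mathbf z_j$ sweeps the unit circle orthogonal to $\mathbf z_{j-1}$. So all earlier axes are parallel to $\mathbf z_{j-1}$. This is case \textit{b}).

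\emph{Gravity terms for $j\ne j_v$.} If $\mathbf g=0$, or if axis $j$ is always vertical, then $G_j=0$. It remains to consider $j>j_v$. Every axis from $j_v$ onward is non-vertical in some configuration. Indeed, the direction of the next axis is either parallel to that of the previous one or moves on a circle around it. Fix $q_1,\dots,q_{j-2}$ so that axis $j-1$ is not vertical.

As $q_{j-1}$ varies, $\mathbf z_j\times\mathbf s$ rotates about $\mathbf z_{j-1}$, but its product with $\mathbf g$ stays constant. Hence $\mathbf z_j\times\mathbf s$ is parallel to $\mathbf z_{j-1}$ for every $q_j$. If it were nonzero, it would describe a circle as $q_j$ varies. So it is zero, and $G_j\equiv0$.

\emph{The gravity term for $j=j_v$.} The function $G_j$ is a first harmonic in $q_j$. Suppose that $G_j\not\equiv0$ and $j\ge2$. Then $\mathbf s_\perp\ne0$. For $i<j$, the first harmonics of both lines of \eqref{rigid} vanish:
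\[
\mathbf z_i^\top\mathbf b+\mathbf v_i^\top(\mathbf z_j\times\mathbf s_\perp)=0,\qquad
(\mathbf z_i^\top\mathbf z_j)\,\mathbf z_i^\top\mathbf b+\mathbf v_i^\top(\mathbf z_i\times\mathbf s_\perp)=0 .
\]
Eliminating $\mathbf b$, we obtain
\[
\mathbf v_i^\top\Big[\big(\mathbf z_i-(\mathbf z_i^\top\mathbf z_j)\mathbf z_j\big)\times\mathbf s_\perp\Big]=0 .
\]
Axis $i$ is vertical and axis $j$ is not. So both factors of the cross product are nonzero and orthogonal to $\mathbf z_j$, and for some $q_j$ their product is a nonzero multiple of $\mathbf z_j$. Thus $\mathbf v_i^\top\mathbf z_j=0$ for all $i<j$ and all configurations.

For $j=2$, this says that the non-parallel axes 1 and 2 are coplanar, so they intersect. For $j\ge3$, let $\mathbf n$ be the vertical unit vector. The equalities for $i=j-2$ and $i=j-1$ give
\[
\big[\mathbf n\times(\mathbf o_{j-1}-\mathbf o_{j-2})\big]^\top\mathbf z_j=0 .
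\]
The vector in brackets is horizontal and does not depend on $q_{j-1}$. It is nonzero, because consecutive axes do not coincide. The horizontal part of $\mathbf z_j$ is nonzero and rotates with $q_{j-1}$. This is a contradiction, so only case \textit{c}) remains.

\emph{All listed torques occur.} For \textit{a}) and \textit{b}), give link $j=1$ or $j=j_p$ the inertia tensor $\mathbf z_j\mathbf z_j^\top$ and set all other parameters to zero. The kinetic energy is then $\dot q_j^2/2$. In case \textit{c}), axis $j_v$ contains a point that is fixed in space. Give link $j_v$ zero mass, zero inertia tensor about this point, and an arbitrary first moment orthogonal to the axis. The kinetic energy vanishes, and the potential is an arbitrary first harmonic in $q_{j_v}$.

\textbf{2.} Let $\theta'=\rho\theta+\nu$. By part 1, $M_\nu$ is constant and diagonal, and $[G_\nu]_i$ is a sinusoid in $q_i$ or zero. Define
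\[
J'=\rho J-M_\nu,\qquad h_i'^{\,\pm}(t,p,u)=\rho\,h_i^\pm(t,p,u)+[G_\nu]_i\big(p(t)\big).
\]
This plant has Properties 1--4. Its equation is \eqref{plant} multiplied by $\rho$, with $G_\nu$ added to both sides. So it has the same solutions under every controller. If $\rho=1$, the calibrated joints are unchanged.

Conversely, suppose that two plants have the same solutions, and apply the controller of Theorem 1, case 1. The sequence $\hat\beta_K/\|\hat\beta_K\|$ converges almost surely both to the direction of $Q^\top\theta$ and to that of $Q^\top\theta'$. Hence $Q^\top\theta'=\rho\,Q^\top\theta$ for some $\rho>0$, that is, $\theta'-\rho\theta\in\N$. \hfill$\square$

\section{Illustrative Examples}

The examples are analytical. First consider the two-link model used in \cite{GL}. With $\mathrm c_j=\cos q_j$, $\mathrm s_j=\sin q_j$, and $\mathrm c_{12},\mathrm s_{12}$ the cosine and sine of $q_1+q_2$, its loads are
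\begin{align*}
\Phi_1^\top\theta&=(\theta_1+2\theta_2\mathrm c_2)\ddot q_1+(\theta_3+\theta_2\mathrm c_2)\ddot q_2-\theta_2\mathrm s_2\dot q_2(2\dot q_1+\dot q_2)+\theta_4g\,\mathrm c_{12}+\theta_5g\,\mathrm c_1,\\
\Phi_2^\top\theta&=(\theta_3+\theta_2\mathrm c_2)\ddot q_1+\theta_3\ddot q_2+\theta_2\mathrm s_2\dot q_1^2+\theta_4g\,\mathrm c_{12}.
\end{align*}
Property 3 holds unless $\theta_2=\theta_3=0$. The subspace $\N$ is spanned by $\mathbf e_1$ and $\mathbf e_5$, so $\beta=(\theta_2,\theta_3,\theta_4)$. The parameter $\theta_1$ cannot be separated from the first rotor inertia, nor $\theta_5$ from a position-dependent torque in the first drive.

The mechanism can be seen at joint 2. The gradient of its load with respect to $(q_1,\dot q_1,\ddot q_1)$ is
\[
\big(-\theta_4g\,\mathrm s_{12},\ \ 2\theta_2\mathrm s_2\dot q_1,\ \ \theta_3+\theta_2\mathrm c_2\big).
\]
In the gradient of the command, the drive multiplies all three entries by the same unknown number, so their ratios survive. By Theorem 1, the ratios $\theta_2:\theta_3:\theta_4$ are recovered even when the task is to hold a fixed posture. If $j_0$ is calibrated, the three values themselves are recovered.

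For standard arms with any number of joints, Theorem 2 gives the following counts.
\begin{center}
\begin{tabular}{lc}
\hline
Geometry & $\dim(\N/\N_0)$\\
\hline
All axes vertical & 1\\
Axis 1 vertical, axis 2 horizontal and offset from it & 2\\
All axes horizontal and parallel & 3\\
Axis 1 vertical, axis 2 horizontal and intersecting it & 4\\
\hline
\end{tabular}
\end{center}
The second row is the usual industrial arm with a shoulder offset. Up to the common scale, the scheme recovers its whole gravity vector and Coriolis matrix, and its inertia matrix except for two additive constants on the diagonal. In the last row, one sinusoid in the gravity torque of joint 2 is lost as well. In both cases the loads of joints $3,\dots,n$ are recovered completely, up to the same scale.

\section{Conclusion}

We determined which link parameters of a rigid serial revolute arm can be learned from its commands when the joint torques depend on the motion and on the load in an unmodeled way. Under Properties 1--4, exactly one scale factor and at most four explicit base parameters are lost. All the rest are estimated consistently during asymptotic tracking, without excitation from the reference, and one calibrated joint restores the scale.

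The model assumes exact state measurements and a delivered torque that is a strictly increasing function of the current command. It therefore excludes elastic transmissions, amplifier lag, dead zones and drives shared by several joints. Exact convergence uses an unbounded gain, as in \cite{GL}. The exponent $D$ is a worst-case bound that we did not optimize, and the finite-time accuracy of the estimator has not been tested numerically.

\end{document}
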